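# Tight Sublogarithmic Gap between Non-Crossing Reconfigurable Meshes and Polynomially Larger Meshes with Static Buses

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how much time dynamic reconfiguration can save when buses do not cross and the competing machine may be polynomially larger. We show that a step of the $n\times n$ non-crossing reconfigurable mesh can be simulated deterministically in $O(\log n/\log\log n)$ steps by a mesh of polynomial size with one static bus per row and column. This matches the lower bound obtained from parity. The core of the simulation labels the connected components of an $n\times n$ binary image in optimal $\Theta(\log n/\log\log n)$ time on a CRCW PRAM with polynomially many processors. To our knowledge, the best previous bound for both problems was $O(\log n)$.

## I. INTRODUCTION

A reconfigurable bus system solves a connectivity problem in every step: the processors set their switches, and a signal reaches everything connected to its source. A machine with static buses has to compute this connectivity. The time it needs measures the power of reconfiguration.

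Matsumae [15] showed that the $n\times n$ mesh with separable row/column buses (MSB) can give up its reconfigurable function at a slowdown of $O(\log^2 n)$, and at $O(\log n)$ with pipelining [14]. For the reconfigurable mesh, whose buses may also bend and branch, the resulting bounds are larger by a factor of $\log^2 n$. These results keep the size of the mesh fixed. If a polynomially larger mesh is allowed, the algorithm of Shiloach and Vishkin [18] gives slowdown $O(\log n)$. Since a reconfigurable mesh computes parity in constant time, $\Omega(\log n/\log\log n)$ is necessary [5, 13, 17].

In this paper, we close this last gap for the *non-crossing reconfigurable mesh* (NRM), in which two buses may not cross inside a processor. The NRM includes the reconfigurable mesh of Miller et al. [17], and it simulates the MSB with constant slowdown. We prove that its optimal slowdown on static buses of polynomial size is $\Theta(\log n/\log\log n)$. The upper bound is the new part. It does not cover crossing buses or hosts of equal size.

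The underlying problem is component labeling in binary images, for which $O(\log n)$-time algorithms date from the 1980s [2, 8, 18]. Grids of constant width can be handled in constant time [4]. For square grids, connectivity is $\mathrm{NC}^1$-hard and lies in logarithmic space [3]. Closest to our method are the algorithms of Holm and Tětek [12] and of Chang and Zheng [6] for embedded planar graphs. They divide and compress the drawing in a constant number of massively parallel rounds. Each such round allows sequential computation on polynomially many items, so these algorithms do not give sublogarithmic PRAM time.

Our starting point is that a PRAM can follow polylogarithmically many pointers in constant time, provided that they stay inside a known set of polylogarithmic size. Small squares of the image supply such sets at first, but they cease to do so once the buses have been shortened. We therefore maintain a hierarchy of closed cuts and repair it at all scales simultaneously. A cut crossed $w$ times is charged $w^{5/4}$, and each constant-time round divides the total charge by $(\log n)^{\Omega(1)}$.

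Section II defines the models and reduces the simulation to labeling closed curves. Section III presents the algorithm and the main theorems. Section IV gives concluding remarks.

## II. PRELIMINARIES

### A. Models

Each processing element (PE) of an $n\times n$ reconfigurable mesh has ports N, E, S and W, linked to the facing ports of its neighbors. In one step, each PE partitions its ports into groups and joins the ports of each group. It then writes to and reads from the resulting buses, and performs $O(1)$ operations on $O(\log n)$-bit words. As in [15], a bus returns $\phi$ if nobody writes, the common value if all writers agree, and $\perp$ otherwise. The NRM forbids only the partition $\{\mathrm N,\mathrm S\},\{\mathrm E,\mathrm W\}$.

A *mesh with static buses* (MB) has one bus without switches along each row and column. Our algorithms use the deterministic Common-CRCW PRAM with $O(\log n)$-bit words and $n^{O(1)}$ processors and memory locations.

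A $P\times P$ MB simulates a step of a PRAM with $P$ processors and $P$ locations in $O(1)$ steps. Processor $i$ and location $i$ reside in PE$[i,i]$, and an access of processor $i$ to location $j$ passes through row $i$, PE$[i,j]$ and column $j$. Hence it suffices to work on the PRAM. Throughout, $n$ is sufficiently large.

**Lemma 1** *For fixed $c$, polynomially many instances of the following tasks can be solved in constant time:*

*(a) evaluating a fixed first-order formula over tables of polynomial size, and in particular finding a minimum;*

*(b) deciding whether a set has at most $\log^c n$ elements, and if so, counting and listing them;*

*(c) adding $\log^c n$ words;*

*(d) computing the transitive closure of a digraph with $\log^c n$ vertices.*

Proof: Part (a) is standard. Parts (b) and (c) follow from the first-order definability of counting up to $\log^{O(1)} n$ [10]. For (d), examine all walks of at most $\sqrt{\log n}$ edges in parallel, add the corresponding shortcuts, and repeat $O(c)$ times. ∎

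### B. Port-Connectivity Graph and Contours

Following [15], we simulate a broadcast by labeling the components of the graph of port-to-port connections. For the NRM, this graph can be drawn in a $3n\times3n$ grid. Each PE becomes a $3\times3$ patch with its ports at the midpoints of the sides. A single nontrivial group is joined through the center, and two nontrivial groups are joined through two corners. Given the component labels, Lemma 1(a) finds the value of every bus.

So let $G$ be a subgraph of a square grid. After renaming and padding, its side is $n$, a power of two. The *contours* of $G$ are the boundary curves of a thin neighborhood of its edges, directed with $G$ on the left. Each edge has two *strands*, one on either side. *Contour labeling* gives two strands the same label exactly when they lie on the same contour. The next reduction follows the approach of [2, 8].

**Lemma 2** *The components of $G$ can be labeled by two contour labelings and constant additional time.*

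Proof: Let $C$ be a component with at least one edge. Its contours correspond to the faces of $C$, considered alone. On each contour that has a horizontal strand, choose the highest one, breaking ties to the left. This strand lies below its edge if the face is bounded, and above its edge otherwise. Delete the edge in the former case.

The face above a deleted edge reaches strictly higher than the face that chose it. Hence the deleted edges form a spanning tree of the dual of $C$, and the remaining edges form a spanning tree of $C$. A tree has only one contour, so a second contour labeling identifies the components. ∎

### C. Nooses

A *noose* of a multigraph drawn on the sphere is a simple closed curve that meets the drawing only in vertices (see [9]). We need a separator bound in the Euclidean norm, of the kind introduced by Gazit and Miller [11]. We derive it by the method of [16], from two facts found there.

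- Every simple plane graph can be represented, respecting its embedding, by spherical caps with disjoint interiors such that adjacent vertices have tangent caps (Koebe's theorem).
- Suppose finitely many points on the sphere carry shares, each below $1/4$, that sum to $1$. After a suitable Möbius transformation, every open hemisphere has share at most $3/4$. (One moves a centerpoint to the center of the ball.)

**Lemma 3** *Let a plane multigraph, possibly with loops, have vertex costs $c(v)\ge0$. Let its edges carry nonnegative shares, each below $1/4$, that sum to $1$. Then some noose has share at most $3/4$ on each side and passes through vertices of total cost at most $\pi\|c\|_2$.*

Proof: We use induction on the number of edges plus the number of loops.

Suppose there is a loop or a pair of parallel edges. It bounds a disc whose interior has share at most $1/2$. Take the noose through its one or two vertices that encloses just this interior, and enlarge the noose to enclose the bounding edges one at a time. Each enlargement adds less than $1/4$. So either one of these nooses is balanced, at cost at most $\sqrt2\|c\|_2$, or the closed disc has share below $1/4$.

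In the latter case, replace the closed disc by one edge with that share. The edge joins the two vertices or, in the case of a loop, leads to a new leaf of cost zero. Apply induction, move the noose off the new leaf if necessary, and restore the removed part close to the new edge.

If the graph is simple, represent it by caps, put the shares on the points of tangency, and apply the Möbius transformation. A random great circle almost surely avoids these points, and is then balanced. A balanced great circle cannot lie inside a cap, so it meets each cap in at most one arc and defines a noose. It meets a cap of angular radius $\rho_v$ with probability at most $\rho_v$. This cap has area at least $4\rho_v^2/\pi$, so $\sum\rho_v^2\le\pi^2$. The expected cost is therefore at most $\sum c(v)\rho_v\le\pi\|c\|_2$. ∎

## III. SIMULATION ALGORITHM

In this section, we label contours in $O(\log n/\log\log n)$ steps. Put
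$$p=5/4,\qquad h=\lfloor(\log n)^\varepsilon\rfloor,$$
where the absolute constant $\varepsilon>0$ is fixed in Section III-B. All names and numbers will have $O(\log n)$ bits, as verified in Section III-D.

### A. Layouts and the merging of cells

A *circle* is a nonempty, cyclically ordered set of points, numbered $1,\dots,w$. Its *weight* is $w$ and its *mass* is $w^p$. The mass of a set of circles is the sum of their masses. Whenever a construction produces a circle without points, we omit it.

A *cell* consists of one or more oriented circles, called its *holes*, and a perfect matching of their points, whose pairs are called *arcs*. We require that it can be drawn on the sphere without crossings. In the drawing, the holes bound disjoint discs and are oriented clockwise, and the arcs lie outside the discs.

A *layout* is a rooted forest whose nodes are cells and whose edges are circles. Each circle is a hole of exactly the two cells that it joins, with opposite orientations. Every point thus lies on two arcs, and the arcs form closed curves. A layout also carries the following data.

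- Each curve is directed and has at least one *marked* arc.
- Deleting the marked arcs breaks the curves into *runs*. Each point stores the name of its run and an integer *key*, and the keys increase along the run.
- The ancestor relation of the forest is stored as a table.

The order of points is thus known inside a run, and only marked arcs remain to be traced. Each strand of $G$ that has no label yet stores the name of a current run on its contour. We write $\Phi$ for the mass of all circles of the layout.

In a cell, let $x^+$ be the clockwise successor of a point $x$ on its hole, and let $\bar x$ be the other end of its arc. The *corner* $(x,x^+)$ is *flat* if the arcs at $x$ and $x^+$ are distinct and unmarked, and $(\overline{x^+},\bar x)$ is also a corner. The latter is called the *opposite* corner. A corner that is not flat is a *break*. The *complexity* of a cell is its number of breaks plus its number of holes. A layout is *fine* if all its cells have complexity at most $16$.

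**Lemma 4** *A fine layout of the contours of $G$ with $\Phi=n^{O(1)}$ can be built in $O(\log n/\log\log n)$ steps.*

Proof: Surround each grid vertex by a unit tile. Halve the whole square recursively into rectangles, down to single tiles. Draw nested circles just inside the boundaries of these rectangles, and take as points their intersections with the contours. Mark the arcs inside the tiles.

A tile has at most eight points. The cell between a rectangle and its two halves has at most three holes and three families of parallel arcs. So the layout is fine. Each strand is a run, and the keys and the ancestor relation follow from the coordinates. To number the points of each circle, apply Lemma 1(c) along a tree of degree $\lfloor\log n\rfloor$. ∎

To *merge outside* a set $S$ of circles is to erase all other circles and concatenate the arcs at the erased points. A resulting arc is marked if one of its parts was marked. Curves with no point on $S$ disappear.

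**Lemma 5** *Suppose that, after deleting $S$ from the forest, every tree has total complexity $\log^{O(1)}n$. Then we can merge outside $S$ in constant time, and label the contours that disappear. Each tree either disappears or becomes one cell, whose complexity is at most the total complexity of the tree.*

Proof: Spheres glued along holes in the pattern of a tree form a sphere, so each new cell is planar.

To count its breaks, start at one of its corners. While the current corner is flat in its old cell, move to the opposite corner, and cross into the next old cell if that circle is erased. This walk is reversible. If it reaches a circle of $S$, the starting corner is flat in the new cell. Otherwise it stops at an old break, and different starting corners reach different breaks. This proves the complexity bound.

Each surviving point finds the next surviving point of its run by comparing keys. If there is none, its new arc continues through the marked arc leaving the run, and then through runs without surviving points. All marked arcs met in this way belong to one tree, which has only $\log^{O(1)}n$ marked arcs. Lemma 1(b) and (d) therefore find the other end of the new arc. They also find the cycles of runs that vanish entirely.

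The strands of such a cycle take the least run name on it as their label. Any other strand whose run vanishes takes the name of the next surviving run. The ancestor table is updated by Lemma 1(a). ∎

### B. Splitting of cells

Cut the holes of a cell at all breaks, at the corners between points $w$ and $1$, and at the corners opposite to these. The arcs of a cell of complexity $k$ then fall into at most $k$ *bands* of parallel arcs, and each marked arc is a band by itself. Such compression of parallel arcs is standard in computational topology [1].

Keeping one arc of each band gives a plane multigraph, the *skeleton*, whose vertices are the holes. The *width* of an edge is the number of arcs in its band. For polylogarithmic $k$, Lemma 1 computes the skeleton and the widths in constant time.

A *plan* is a forest of cells that turns into the skeleton when its inner circles are erased. The holes of the skeleton are its outer circles, each belonging to one cell of the plan. We require that no closed curve disappears in the erasure, and that every marked edge arises from exactly one marked arc.

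To *apply* a plan, we replace the path that forms each edge by as many parallel paths as the width of that edge, and substitute the result for the cell. This thickening creates no new breaks. Weights and masses in a plan always refer to the thickened circles.

**Finding plans.** The plans needed below have $h^{O(1)}$ points, with an absolute exponent. Apart from bounds on mass, the conditions imposed on them do not involve the widths and can be checked in polynomial time. Choose $\varepsilon$ so small that a skeleton with such a plan is encoded in $O(\sqrt{\log n})$ bits and checked in $O(\sqrt{\log n})$ sequential steps.

At the start of the algorithm, one processor per encoding builds a table of all admissible plans. It also records their paths and, for every choice of roots, their ancestor relations. Later, given the widths, we evaluate all admissible plans in parallel by Lemma 1(c), rounding each mass up to an integer. This finds in constant time a plan that is optimal within a factor of two. Thus we only have to prove that good plans exist.

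**Applying plans.** This also takes constant time. Each new circle is a concatenation of $h^{O(1)}$ copies of bands, so Lemma 1(c) numbers its points.

An old arc from $x$ to $y$ receives fewer than $B=h^{O(1)}$ new points. Multiply all old keys by $2B$. The new points before the mark, or all of them if there is no mark, join the run of $x$ with the keys following that of $x$. The others join the run of $y$ with the keys preceding that of $y$.

A tree of the plan that contains the circle to the old parent is rooted at the cell containing that circle, and the other trees are rooted arbitrarily. One new cell is an ancestor of another exactly when the old cells were equal or so related and, in every old cell along the path, the plan connects the entry downward to the exit. This is a first-order condition.

**Splitting along a noose.** We construct plans by repeatedly splitting *pieces*, beginning with the whole skeleton. Let the skeleton have $k$ edges. Let $A$ be a piece with at least five edges. Give them equal shares and take a noose from Lemma 3. Let $Z$ be the set of holes on the noose, and $w(Z)$ their total weight.

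Thicken the union of the noose and the discs of $Z$ slightly into an annulus. Its two boundary circles cut off pieces $A_1$ and $A_2$, and become new holes of these pieces. Each edge of $A$, with its mark if it has one, goes to one of the two pieces, and neither piece receives more than $3/4$ of the edges.

Inside the annulus, unmarked arcs run from $Z$ to the boundary. List $Z$ along the noose. Surround each half of the list by a circle that closely follows its discs and the parts of the noose between them, and recurse in the halves. Every cell inside the annulus has at most four holes and four families of parallel arcs, and hence complexity at most $12$. The circles at one depth have total weight at most $w(Z)$. Therefore,
$$\text{the mass of the circles created is } O\big(w(Z)^p\log k\big). \tag{1}$$
There are fewer than $k$ splits in all, each creating $O(k\log k)$ points of the plan.

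Each hole of a piece is either *fresh* or *used*, and the holes created by a split are used. Let $u(A)$ be the total weight of the used holes of $A$, and $\sigma(A)$ that of the fresh holes in $Z$. The two new holes have total weight $w(Z)$, so
$$w(Z)\le u(A)+\sigma(A)=u(A_1)+u(A_2). \tag{2}$$

**Lemma 6** *Let a cell have complexity $h^{O(1)}$, and let its holes have mass $X$. In constant time, it can be replaced by a forest of cells of complexity at most $16$ whose new circles have mass $O(X\log^4h)$.*

Proof: Declare all holes fresh, and split until every piece has at most four edges. Such a piece has at most eight corners and eight holes. The recursion has depth $D=O(\log h)$. In Lemma 3, let a fresh hole cost its weight and a used hole cost zero.

Since $\|c\|_2\le\|c\|_p$, the value $\sigma(A)^p$ is at most $\pi^p$ times the mass of the fresh holes of $A$. Let $u_d$ and $\sigma_d$ be the vectors of the values $u$ and $\sigma$ over the pieces at depth $d$, with $\sigma=0$ for a piece that is not split. These pieces have disjoint sets of fresh holes, so $\|\sigma_d\|_p\le\pi X^{1/p}$. By (2) and Minkowski's inequality,
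$$\|u_{d+1}\|_p\le\|u_d+\sigma_d\|_p\le\|u_d\|_p+\pi X^{1/p}.$$
Thus $\|u_d+\sigma_d\|_p^p=O(D^pX)$ at every depth. Summing (1) over all splits gives $O(D^{p+1}X\log h)=O(X\log^4h)$. ∎

Lemma 6 restores fineness at a small loss. The gain comes from the next lemma.

**Lemma 7** *Let a cell have complexity $O(h)$. Suppose that some of its holes, called lower, have weight at most an integer $\omega\ge1$ each, and that the other holes have total weight $W$. In constant time, we can replace the cell by a forest of total complexity $h^{O(1)}$ and select some of its inner and outer circles, so that:*

*(a) every path in this forest from a lower hole to a non-lower hole contains a selected circle, possibly as an end;*

*(b) the selected circles have mass $O\big(h^{-1/10}(h\omega^p+W^p)\big)$.*

Proof: If $W>h\omega$, leave the cell unchanged and select the lower holes. Their mass is $O(h\omega^p)=O(h^{-1/4}W^p)$.

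Otherwise, subdivide the bands so that all widths are at most $\omega$. A wider band has both ends on non-lower holes, so this adds at most $W/\omega\le h$ bands. The skeleton now has $k=O(h)$ edges.

Declare the lower holes fresh and the others used. Let a fresh hole cost one and a used hole cost zero, and split until every piece has at most $r=\lceil h^{2/5}\rceil$ edges. The noose of a piece with $k'$ edges passes through $O(\sqrt{k'})$ fresh holes. For each $j\ge0$, the pieces with $(4/3)^jr<k'\le(4/3)^{j+1}r$ are edge-disjoint. Summing over $j$, the nooses pass through $O(h/\sqrt r)$ lower holes altogether.

Select these lower holes, together with all used holes of the final pieces. An unselected lower hole is a fresh hole of a final piece. A path from it to a non-lower hole must leave that piece through a used hole. This proves (a).

Every hole of a final piece has weight at most $2r\omega$, and so has every lower hole. By (2), the selected circles have total weight $W+O(h\omega/\sqrt r)$. Their mass is therefore at most
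$$(2r\omega)^{1/4}\big(W+O(h\omega/\sqrt r)\big)=O\big(h^{1/10}\omega^{1/4}W+h^{-1/10}h\omega^p\big).$$
Finally,
$$h^{1/10}\omega^{1/4}W=h^{-1/10}(h\omega^p)^{1/5}(W^p)^{4/5}\le h^{-1/10}(h\omega^p+W^p).$$
This proves (b). ∎

### C. Reduction of the mass

We now choose the parts of a fine layout to which Lemma 7 is applied. First we limit the depth of the forest, by symmetry breaking in the spirit of [7]. A path is *vertical* if it leads from an ancestor to a descendant. The ancestors of a circle are the circles above it.

**Lemma 8** *In constant time, we can find disjoint sets $Q_0,\dots,Q_{h-1}$ of circles such that deleting any one of these sets leaves trees of depth $\log^{O(1)}n$.*

Proof: For each circle, let $q\ge2$ be the least modulus under which its name differs from the names of its $h$ nearest ancestors. The product of the differences has $O(h\log n)$ bits and is divisible by all integers below $q$, so $q=O(h\log n)$. Color the circle by $q$ and its name modulo $q$, and order the colors lexicographically. There are $\chi=O(h^2\log^2n)$ colors, and circles at vertical distance at most $h$ have different colors.

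Put a circle $e$ into $Q_0$ if it has at least $2h$ ancestors and its $h$-th ancestor has the largest color among $e$ and its $2h$ nearest ancestors. Two members of $Q_0$ on a vertical path are more than $h$ apart.

Every vertical path of $2h(\chi+2)$ circles meets $Q_0$. Indeed, start at its middle and repeatedly move along the path to a larger color within distance $h$. This stops after fewer than $\chi$ moves, and the circle $h$ places further down belongs to $Q_0$.

Let $Q_j$ consist of the circles whose $j$-th ancestor is in $Q_0$. These sets have the required properties. They are computed from the ancestor table by Lemma 1(a) and (b). ∎

Delete one of these sets, say $Q$. We partition the remaining forest into subtrees called *windows*. A circle of this forest that leads from a window down to a child window is a *lower circle* of the former.

**Lemma 9** *In constant time, we can choose windows of at most $2h$ cells each such that $\sum_V h\,\omega_V^p\le2\Phi$. Here $V$ ranges over the windows that have lower circles, and $\omega_V$ is the largest weight of a lower circle of $V$.*

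Proof: From a cell $v$, search downward, always crossing the heaviest available circle and breaking ties by name. Let $x_1,x_2,\dots$ be the circles in the order crossed.

If there are fewer than $2h$ of them, the window started at $v$ is the whole subtree of $v$. Otherwise, let $x_\tau$ be the lightest of $x_{h+1},\dots,x_{2h}$. The window $V$ consists of $v$ and the cells reached through $x_1,\dots,x_{\tau-1}$. Then $\omega_V$ is the weight of $x_\tau$, so $h\omega_V^p$ is at most the mass of $x_{h+1},\dots,x_{2h}$. We charge it to these circles. Windows are started at the roots, and recursively below every lower circle.

The search order has a direct description. Ancestors precede descendants. For unrelated circles $x$ and $y$, consider the paths to them from the cell where these paths separate, including $x$ and $y$. If the lightest circle on the two paths lies on the path to $y$, it cannot be crossed before $x$, so $x$ precedes $y$. In particular, the order does not depend on the starting cell.

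A charged circle is inside $V$, or is a lower circle of $V$, or is among the first $h$ circles of the search of a child window. In the last case it is inside that child window. Hence every circle is charged at most twice.

The search order is first-order definable, so Lemma 1(b) finds, for every cell, the window it would start. Whether a cell actually starts a window is a reachability question among its $\log^{O(1)}n$ ancestors, which Lemma 1(d) answers. ∎

One round of the algorithm takes a fine layout and an index $j<h$, and has four phases.

**Phase 1:** *{choice of windows}*

Put $Q=Q_j$ and choose the windows of Lemma 9.

**Phase 2:** *{merging inside windows}*

Merge outside the set consisting of $Q$ and all lower circles.

**Phase 3:** *{choice of cheaper circles}*

Apply Lemma 7 to each merged window that has lower circles. Let $S$ consist of $Q$ and all selected circles.

**Phase 4:** *{merging across windows and refinement}*

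Merge outside $S$, and apply Lemma 6 to every resulting cell.

**Lemma 10** *For every $j$, a round takes constant time and produces a fine layout. For some $j$, the new layout has mass at most $h^{-1/20}\Phi$.*

Proof: A window has total complexity $O(h)$. So Lemma 5 applies in Phase 2, and Lemma 7 applies in Phase 3.

Now delete $S$. By Lemma 7(a), no remaining path passes through a window from its parent window to one of its child windows. Each remaining tree is thus contained in one window and its $O(h)$ children, and has total complexity $h^{O(1)}$. Hence Lemmas 5 and 6 apply in Phase 4. This proves the first claim.

Since the sets $Q_j$ are disjoint, we can choose $j$ such that $Q$ has mass at most $\Phi/h$. The non-lower holes of a window $V$ are at most one circle to its parent window and $O(h)$ circles of $Q$. Let $W_V$ be their total weight. Using $(a_1+\dots+a_t)^p\le t^{1/4}\sum a_i^p$, we obtain
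$$\sum_VW_V^p=O(\Phi)+O(h^{1/4})\cdot\Phi/h=O(\Phi).$$
By Lemmas 7(b) and 9, the mass of $S$ is at most
$$\Phi/h+O(h^{-1/10})\sum_V\big(h\omega_V^p+W_V^p\big)=O(h^{-1/10}\Phi).$$
Each circle of $S$ is a hole of two cells. By Lemma 6, the final mass is $O(h^{-1/10}\Phi\log^4h)$, which is at most $h^{-1/20}\Phi$ for large $n$. ∎

### D. Simulation of the NRM by static buses

**Theorem 1** *The connected components of any subgraph of the $n\times n$ grid, and those of any $n\times n$ binary image under 4- or 8-adjacency, can be labeled in $O(\log n/\log\log n)$ steps by a deterministic Common-CRCW PRAM with polynomially many processors.*

Proof: Build the table of plans and the layout of Lemma 4. By Lemma 10, some sequence of
$$R=O(\log n/\log h)=O(\log n/\log\log n)$$
indices reduces the mass below $1$. Then no circle remains, and Lemma 5 has labeled every contour.

There are only $h^R=n^{O(1)}$ sequences, so we run all of them in parallel. Every execution that ends with an empty layout gives correct labels, and we take the first such execution.

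In any execution, a round multiplies weights and keys by at most $h^{O(1)}$. A merged cell takes the name of its top cell. A cell or circle created by a plan is named by the cell it replaces and its index in the plan. Thus a round adds $O(\log h)$ bits to each name and number, and these always have $O(\log n)$ bits. All tables therefore have polynomial size.

Lemma 2 now gives the components of a grid subgraph. An image under 4-adjacency is such a subgraph. For 8-adjacency, regard each black pixel as a closed square, and keep the edges of the twice finer grid that lie in the union of these squares. ∎

For the lower bound we use the theorem of Beame and Håstad [5]. It states that a CRCW PRAM with polynomially many processors needs $\Omega(\log n/\log\log n)$ steps to compute the parity of $n$ bits, even with unrestricted word size and local computation.

**Theorem 2** *Any step of the $n\times n$ NRM can be simulated deterministically in $O(\log n/\log\log n)$ steps by an MB of polynomial size, with the simulated PEs placed on its diagonal. Conversely, $\Omega(\log n/\log\log n)$ steps are necessary on any CRCW PRAM with polynomially many processors, and on any static-bus network of polynomial size whose PEs access $O(1)$ buses or links per step. The time bound of Theorem 1 is also optimal.*

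Proof: The upper bound follows from Theorem 1 and the reductions in Section II.

For the lower bound, we use the well-known staircase configuration. Given $n-1$ bits, let the PEs of column $j$ join W to E if the $j$-th bit is $0$. Let them join W to S and N to E if it is $1$. The last column joins W to E. No buses cross, and a signal entering at the top left leaves in the row whose index is the number of ones.

A PRAM writes this configuration in constant time, so simulating one step lets it compute parity. The stated networks are simulated by a CRCW PRAM with constant slowdown, and the lower bound follows for them as well.

Finally, a grid subgraph becomes an image with the same components if we use one black pixel for each vertex and each edge. Image labeling therefore simulates a step of the NRM, and inherits the lower bound. ∎

## IV. CONCLUDING REMARKS

We showed that the gap between the non-crossing reconfigurable mesh and meshes with static buses of polynomial size is exactly $\Theta(\log n/\log\log n)$. The same bound is the CRCW time complexity of image component labeling with polynomially many processors.

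The result also bears on the complexity of grid connectivity studied in [3]. If that problem were hard for logarithmic space under first-order reductions, Theorem 1 would give every problem in logarithmic space a sublogarithmic-time CRCW algorithm with polynomially many processors.

Two questions remain. First, the polynomial in our simulation has a large degree, and we have not shown that sublogarithmic slowdown is possible on a host of equal size. Second, planarity is essential to Lemma 3. With crossing buses, a reconfigurable mesh decides connectivity in arbitrary graphs in constant time, so extending Theorem 2 to that model would require a sublogarithmic algorithm for general connectivity.
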